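# Reconstruction of hidden Hamiltonian cycles by removing maximal independent sets

Claude

*Autonomous unpublished manuscript*

**Abstract** In the graph reconstruction problem, the edges of a hidden graph must be determined by asking whether chosen sets of vertices contain an edge. Chang, Chen, Fu and Shi proved that $n\lg n+O(n)$ adaptive queries suffice for a Hamiltonian cycle on $n$ vertices. We give a short proof that fewer than $n\lg n+3n$ queries suffice for every $n\ge 3$. The algorithm builds a maximal independent set greedily, finds the edges leaving it by binary splitting, deletes it, and repeats. The same argument reconstructs any simple graph with $n$ vertices and $m$ edges in at most $m\lg n+3m+n$ queries, without knowledge of $m$.

## 1 Introduction

**Graph reconstruction** A simple graph $G$ on the known vertex set $V=\{1,\dots,n\}$ is hidden. For $S\subseteq V$, the query $Q(S)$ returns 1 if some edge of $G$ has both ends in $S$, and 0 if $S$ is independent. We wish to list the edges of $G$ using few queries. Hamiltonian cycles and matchings have received particular attention because they model the ordering of contigs in genome sequencing (Grebinski and Kucherov 1998; Bouvel et al. 2005).

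Grebinski and Kucherov (1998) obtained the bound $2n\lg n$ for a Hamiltonian cycle. Chang et al. (2011, Theorem 2.2) lowered it to $n\lg n+cn$ for a constant $c$ and all large $n$, which is optimal in its leading term. This is the theorem we reprove. Their proof distributes the pairs of vertices among the blocks of an affine plane, whose order is controlled by a theorem of Nagura (1952) on prime gaps. The paths inside each block are then recovered by three maximal matching computations, followed by searches between three independent sets.

The theorem also follows from results on general graphs. Johann (2002) finds a known number $m$ of hidden edges among $N$ candidate edges with $m\lg(N/m)+O(m)$ queries. For unknown $m$, Chang et al. (2014) proved the bound $m\lg n+10m+3n$.

**Independent sets** Our tools are familiar. Binary splitting is the basic procedure of group testing (Du and Hwang 2000), and it has been used to locate the neighbors of a vertex since Grebinski and Kucherov (1998). The plan of dividing the vertices into independent sets and searching for edges between them occurs in (Johann 2002; Hwang 2005; Angluin and Chen 2008; Chang et al. 2011, 2014), and for quantum queries in (Montanaro and Shao 2022). Charging auxiliary queries to edges is also customary in this literature.

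The simplification lies in how the independent sets are obtained. Chang et al. (2011) derive them from matchings already reconstructed, and Angluin and Chen (2008) from colorings of subgraphs already reconstructed. We use the ordinary greedy scan, which asks one query per vertex and does not search for edges at all. Each vertex rejected by the scan has a neighbor in the resulting set, and the edge to that neighbor pays for the rejection. Thus we never search for an edge with both ends unknown, and we need no design, no estimate on primes and no analysis of the shape of $G$.

**Overview of the paper** All algorithms here are deterministic and adaptive. Section 2 contains the complete proof, which uses no outside result. It gives the general bound (Theorem 2.2) and, by substitution, the bounds for Hamiltonian cycles and matchings. Section 3 is a separate supplement covering the bounds of Chang et al. (2011) for stars, cliques and threshold group testing without gap.

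**Notation** We write $\lg$ for $\log_2$, and $G[S]$ for the subgraph induced by $S$. The size of a largest independent set of $G$ is denoted by $\alpha$.

## 2 Reconstructing simple graphs

We need one subroutine, the standard binary splitting procedure.

**Lemma 2.1** *Let $I$ be an independent set, and let $v\notin I$ be known to have a neighbor in $I$. All neighbors of $v$ in $I$ can be found with at most $\lceil\lg |I|\rceil+1$ queries per neighbor.*

*Proof* For $J\subseteq I$, we have $Q(J\cup\{v\})=1$ exactly when $J$ contains a neighbor of $v$. If $J$ is known to contain one, query half of $J$ together with $v$, and continue in that half if the answer is 1 and in the other half otherwise. This isolates a neighbor in at most $\lceil\lg|J|\rceil$ queries. Starting from $J=I$, find a neighbor in this way, delete it from $J$, and use one more query to decide whether $J$ contains another. Repeat until it does not. ∎

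Algorithm 1 is the whole reconstruction procedure. We call one pass through its while loop a *round*.

**Algorithm 1** REMOVE-INDEPENDENT-SETS

```
 1: R ← V, E ← ∅.
 2: while R ≠ ∅ do
 3:    I ← ∅.
 4:    for v ∈ R do
 5:       if Q(I ∪ {v}) = 0 then I ← I ∪ {v}.
 6:    for v ∈ R \ I do
 7:       Find all edges from v to I by Lemma 2.1 and add them to E.
 8:    R ← R \ I.
 9: end while
10: Return E.
```

**Theorem 2.2** *Algorithm 1 reconstructs any simple graph with $n\ge1$ vertices and $m$ edges in at most*
$$n+m(\lceil\lg\alpha\rceil+2)\;\le\; m\lg n+3m+n$$
*queries. Neither $m$ nor $\alpha$ has to be known.*

*Proof* Consider one round. The set $I$ built in lines 4–5 is nonempty and independent. Every vertex of $R\setminus I$ was rejected because it has a neighbor in $I$, so Lemma 2.1 applies in line 7. The round therefore finds exactly the edges of $G[R]$ that meet $I$.

Let $e$ be the number of these edges. Each rejected vertex contributes at least one, so the scan uses
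$$|R|=|I|+|R\setminus I|\le |I|+e$$
queries. Lines 6–7 use at most $e(\lceil\lg\alpha\rceil+1)$ more. Hence the round costs at most $|I|+e(\lceil\lg\alpha\rceil+2)$.

Line 8 removes precisely these $|I|$ vertices and $e$ edges from $G[R]$. So the algorithm ends having found every edge once, and summing over the rounds gives the first bound. The second follows from $\alpha\le n$. ∎

Distinguishing the $(n-1)!/2$ Hamiltonian cycles on $V$ requires at least $\lg\big((n-1)!/2\big)=n\lg n-O(n)$ queries in the worst case. The following is Theorem 2.2 of Chang et al. (2011), with $c=3$ and with no requirement that $n$ be large.

**Theorem 2.3** *For every $n\ge3$, a hidden Hamiltonian cycle on $n$ vertices can be reconstructed in fewer than $n\lg n+3n$ queries.*

*Proof* Here $m=n$ and $\alpha\le n/2$, so $\lceil\lg\alpha\rceil<\lg n$. Apply Theorem 2.2. ∎

For a matching with $m$ edges, Chang et al. (2011, Theorem 2.3) obtained $m\lg n+3n$, again by affine planes. This too is a special case.

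**Theorem 2.4** *A hidden matching with $m$ edges on $n$ vertices can be reconstructed in at most $m\lg n+5n/2$ queries.*

*Proof* Apply Theorem 2.2 and use $m\le n/2$. ∎

As an example, let $G$ be the cycle $1,2,3,4,5,1$, and scan in increasing order. The first round takes $I=\{1,3\}$, and the searches from $2$, $4$ and $5$ return $\{2,1\}$, $\{2,3\}$, $\{4,3\}$ and $\{5,1\}$. The second round takes $I=\{2,4\}$ and finds $\{5,4\}$. The third removes the remaining vertex $5$.

## 3 Stars, cliques and threshold group testing

The proofs of Chang et al. (2011) for these three problems are already short, and we record variants only for completeness. They keep the original strategy, which adapts a search of Angluin and Chen (2006) to find a first relevant vertex. Here that search is a bisection over initial segments.

The hidden star or clique may be accompanied by isolated vertices. The bounds of Chang et al. (2011) are $n+2\lg n$ for a star and $n+\lg n$ for a clique.

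**Theorem 3.1** *For $n\ge2$, the edges of a hidden star can be found in at most $n+\lceil\lg n\rceil$ queries, and those of a hidden clique in at most $n-1+\lceil\lg n\rceil$ queries.*

*Proof* Let $t$ be least with $Q(\{1,\dots,t\})=1$, and put $t=n+1$ if there is no edge. There are $n$ possible values of $t$, so bisection determines it in at most $\lceil\lg n\rceil$ queries. If $t=n+1$ we are done. Otherwise $t$ has a neighbor smaller than itself.

For a clique, query the $n-1$ pairs containing $t$.

For a star, first ask $Q(V\setminus\{t\})$. If the answer is 0, every edge contains $t$ and the same $n-1$ pairs suffice. If it is 1, then $t$ is a leaf and the center $x$ is smaller than $t$. By the choice of $t$, no leaf is smaller than $t$. The pairs $\{v,t\}$ with $v<t$ identify $x$, and the pairs $\{x,v\}$ with $v>t$ identify the other leaves. Again $n-1$ pairs are queried. ∎

In threshold group testing without gap (Damaschke 2006), $V$ contains a hidden set $P$ of $p$ positive elements. For a known threshold $u\ge1$, we have $Q(S)=1$ exactly when $|S\cap P|\ge u$. One must assume $p\ge u$, since otherwise every answer is 0. Chang et al. (2011) proved the bound $O(p\lg n)$. As in their proof, we add known positives to each test.

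**Theorem 3.2** *If $p\ge u$, then $P$ can be found with at most $p(\lceil\lg n\rceil+1)+1$ tests, without knowledge of $p$.*

*Proof* Let $F\subseteq P$ be the set found so far, initially empty. Choose $B\subseteq F$ of size $\min(|F|,u-1)$, so that $Q(B)=0$, and test $B\cup(V\setminus F)$. If $|F|<u$, this set is $V$. Otherwise it contains $u-1+|P\setminus F|$ positives. In both cases the answer is 1 exactly when $F\ne P$.

If the answer is 0, stop. If it is 1, order $V\setminus F$ and find by bisection, in at most $\lceil\lg n\rceil$ tests, the shortest initial segment whose union with $B$ has answer 1. The last element of this segment changes the answer, so it is positive. Add it to $F$ and repeat. ∎

## 4 Concluding remarks

Finding both ends of an edge by binary splitting costs about $2\lg n$ queries. The affine plane method halves this cost by confining both searches to about $\sqrt n$ vertices. In Algorithm 1 the greedy scan supplies one end at constant cost, so only one search is needed.

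We have not tried to optimize the linear term for Hamiltonian cycles, where the counting bound is approximately $n\lg n-1.44n$. For general graphs, Theorem 2.2 improves the linear terms in the bound of Chang et al. (2014). It does not recover the bound of Johann (2002), which can be smaller when $m$ is much smaller or much larger than $n$.
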